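# Coupling Bounds for a Markov Random Subfield

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Let $X$ be a ferromagnetic Ising or Potts field on a graph $G$, and let $U$ be a set of sites. The subfield $X_U$ is commonly replaced by the field on the induced subgraph $G_U$ that has the same edge moments. We determine all graphs $G_U$ on which the couplings of this field are always at least the original ones, and all graphs on which they are always nonnegative. For the Ising model, the first property holds exactly when every block of $G_U$ is a complete graph on at most four sites. The second holds exactly when every block is a cycle or a complete graph on at most five sites. With three or more colors, both thresholds drop to three. In particular, the pair correlations of any five spins of an Ising ferromagnet are those of a five-spin ferromagnet, while six spins can require a negative coupling. Reyes and Neuhoff asserted that the first property holds on every graph. We show that it fails even for the homogeneous Ising model on a $3\times3$ grid, although their entropy bounds remain valid.**

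## I. Introduction

A ferromagnet is a Markov random field (MRF) on a graph $G=(V,E)$ in which each edge carries a nonnegative coupling $\theta_{ij}$ that rewards agreement between its endpoints. When only the sites in $U\subset V$ are observed, the subfield $X_U$ is in general no longer an MRF on the induced subgraph $G_U$. A standard substitute is the MRF on $G_U$ whose couplings $\theta_U^*$ reproduce the edge moments of $X_U$. It is used to bound the entropy of a subfield [1] and to compress it [2]. When $G_U$ is complete, it is the pairwise maximum entropy model used to infer interactions in partly observed networks [3].

In this paper we ask how $\theta_U^*$ compares with the original couplings $\theta_U$. The hidden sites can only raise the correlations inside $U$, so one expects $\theta^*_U\succeq\theta_U$, where $\succeq$ is the componentwise order. Reyes and Neuhoff state this for all graphs [1, Thm. 5.2]. Their argument passes from an ordering of moments to an ordering of couplings, a step that convexity does not justify. We show that the answer depends on the shape of $G_U$, and that on most graphs even $\theta_U^*\succeq0$ can fail. For each of the two inequalities, and for every number of colors, we find exactly the graphs on which it always holds.

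The closest earlier results concern complete graphs. By the star-triangle transformation [4], any three spins of an Ising ferromagnet are distributed as a three-spin ferromagnet. For Gaussian ferromagnets the same is true of any number of sites [5]. Larger Ising subfields acquire higher-order interactions. They remain log-supermodular [6], a property studied for estimation in [7], and their dependence structure can be learned [8]. Kelly and Sherman [9] asked which correlations a ferromagnet can have, and [10] answers this for the boundary of a planar model with any number of interior sites. We know of no earlier determination of when hidden sites enlarge the set of possible pair correlations.

Our proofs use the exponential family structure to reduce both questions to a few small graphs. The most delicate cases are five and six Ising spins. For five spins log-supermodularity is not enough, and we use the four-replica method of Ellis and Monroe [11]. For six spins we exploit the change of sign of the third derivative of $\tanh$.

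Section II fixes notation, and Section III states the results. Section IV gives the reduction to small graphs. Sections V and VI prove sufficiency and necessity. Section VII treats a homogeneous grid, and Section VIII returns to the entropy bounds.

## II. Background

All graphs are finite and simple. Fix $q\ge2$, and let the colors be the $q$ unit vectors of a regular simplex centered at the origin of $\mathbb R^{q-1}$. Put
$$t_{ij}(x)=x_i\cdot x_j=\frac{q\,\mathbf 1[x_i=x_j]-1}{q-1}.$$
The *Potts field* on $G$ with couplings $\theta\in\mathbb R^E$ is
$$p_G(x;\theta)=\exp\{\langle\theta,t(x)\rangle-\Phi_G(\theta)\}.$$
It is a *ferromagnet* if $\theta\succeq0$. For $q=2$ the colors are $\pm1$, and this is the Ising model. We write $\mu_{ij}=\mathbb E[t_{ij}]$ for any pair of sites. The statistic $t$ is minimal, and it is positively correlated in the sense of [1] by Ginibre's inequality [12].

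An edge with coupling $\theta$ favors agreement by the factor $w(\theta)=e^{q\theta/(q-1)}$. In isolation its moment is
$$\lambda(\theta)=\frac{w(\theta)-1}{w(\theta)+q-1}.$$
This function is strictly increasing, and it equals $\tanh\theta$ when $q=2$. Summing out a site of degree two replaces its edges by a single edge and multiplies their values of $\lambda$.

Let $p$ be a strictly positive law on the colorings of a graph $\Gamma$. Exactly one Potts field on $\Gamma$ has the same edge moments as $p$, and its couplings are analytic functions of those moments [13]. We call it the *fit* of $p$ on $\Gamma$. Differentiating the moment equations gives the following rule.

**(R)** Let $\nu$ be a Potts field on $\Gamma$, and let $p_\epsilon\propto\nu\,e^{\epsilon F+O(\epsilon^2)}$. The derivatives at $\epsilon=0$ of the fitted couplings are the coefficients of the $t_e$ in the orthogonal projection of $F$ onto $\operatorname{span}\{1,t_e:e\in E(\Gamma)\}$ in $L^2(\nu)$.

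We use two standard facts about ferromagnets [14], [15].

**(A)** The random-cluster measure $\phi$ gives an edge set $\omega$ probability proportional to $q^{k(\omega)}\prod_{e\in\omega}(w(\theta_e)-1)$, where $k(\omega)$ is the number of components. It satisfies $\mu_{ij}=\phi(i\leftrightarrow j)$. Any two increasing events, or any two decreasing events, are nonnegatively correlated. This remains true when a set of sites is *wired*, that is, identified in the count $k(\omega)$.

**(B)** For $q=2$, any two spins have nonnegative covariance given the values of any set of other spins.

## III. Setup and Statement of Main Results

Given a ferromagnet $p_G(\cdot;\theta)$ and $U\subset V$, let $\theta_U$ be the restriction of $\theta$ to $G_U$. Let $\theta^*_U$ be the couplings of the fit of $X_U$ on $G_U$. Sites outside $U$ are called *hidden*.

We call a graph $\Gamma$ *reinforcing* if $\theta^*_U\succeq\theta_U$ for every ferromagnet on every graph $G$ with $G_U=\Gamma$. We call it *sign-preserving* if $\theta^*_U\succeq0$ in all such cases. A *block* is a maximal connected subgraph without a cut vertex, so isolated sites and bridges are blocks.

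*Theorem 3.1:* A graph is reinforcing if and only if each of its blocks is a complete graph on at most four sites when $q=2$, or on at most three sites when $q\ge3$.

*Theorem 3.2:* A graph is sign-preserving if and only if each of its blocks is either a cycle or a complete graph, the latter on at most five sites when $q=2$, or on at most three sites when $q\ge3$.

In both theorems, a graph that violates the condition has a counterexample with one hidden site and all couplings strictly positive.

*Corollary 3.3:* Consider the statement that the correlation matrix $(\mu_{ij})$ of any $n$ sites of any ferromagnet is also the correlation matrix of a ferromagnet on $n$ sites. For $q=2$ it holds if and only if $n\le5$. For $q\ge3$ it holds if and only if $n\le3$.

*Proof:* Add edges with zero coupling so that $G_U=K_n$. The fit is the only $n$-site Potts field with the given correlations, so Theorem 3.2 applies. ∎

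The results extend to self-potentials $h_i\,x_i\cdot c$, where $c$ is a fixed color and $h_i\ge0$. The fit then has a self-potential at every site of $U$ and also matches the moments $\mathbb E[x_i\cdot c]$.

*Corollary 3.4:* With self-potentials and $q=2$, all fitted parameters are always at least the original ones if and only if each component of $G_U$ is complete with at most three sites. They are always nonnegative if and only if each component is complete with at most four sites. For $q\ge3$ both thresholds are two.

*Proof:* Represent the self-potentials by edges to an extra observed site adjacent to all others. By color symmetry, fixing its color to $c$ changes no edge moment. The blocks of the enlarged observed graph are the components of $G_U$, each with the extra site added. Such a block is a cycle only if it is a triangle. ∎

## IV. Reduction to Small Graphs

Convexity does determine the direction in which a coupling moves when only one moment changes.

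*Lemma 4.1:* Let $e$ be an edge of $\Gamma=G_U$. Suppose that $r=p_\Gamma(\cdot;\eta)$ has moment $\mu_f$ on every edge $f\ne e$. Then $\theta_e^*-\eta_e$ has the same sign as $\mu_e-\mathbb E_r[t_e]$.

*Proof:* If $\eta=\theta^*_U$, both vanish. Otherwise their product is
$$\langle\theta_U^*-\eta,\ \nabla\Phi_\Gamma(\theta_U^*)-\nabla\Phi_\Gamma(\eta)\rangle,$$
which is positive by strict convexity. ∎

*Lemma 4.2:* If every block of $\Gamma$ is reinforcing, so is $\Gamma$. The same holds for sign preservation.

*Proof:* The rest of $\Gamma$ consists of pieces that each meet a given block in at most one site. By color symmetry, summing out such a piece gives a constant. Hence the marginal of any Potts field on a block is the Potts field of that block with the same couplings. The fit can therefore be computed one block at a time, and each block is an induced subgraph of $G$. ∎

An *induced minor* of $\Gamma$ is a graph obtained by deleting sites and contracting edges, with parallel edges merged.

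*Lemma 4.3:* If an induced minor $\Gamma'$ of $\Gamma$ has a counterexample to either property, then $\Gamma$ has a counterexample to that property with the same number of hidden sites.

*Proof:* It suffices to treat one operation. If $\Gamma'$ arises by deleting a site, restore that site with zero couplings. Its color is independent and uniform, so the fit is extended by zeros.

Suppose that $\Gamma'$ arises by contracting $\{u,v\}$. In the counterexample, split the merged site into $u$ and $v$, attach its hidden neighbors to $u$, and put $\theta_{uv}=L$. Each edge of $\Gamma'$ has one or two preimages in $\Gamma$. Give its coupling to one preimage and zero to the other.

Conditioned on $x_u=x_v$, the new ferromagnet is the old one. The probability of this event tends to one as $L\to\infty$, and the fit on $\Gamma$ gives it the same probability. Conditioning that fit on $x_u=x_v$ yields a Potts field on $\Gamma'$ whose couplings are the sums of the fitted couplings over preimages. Its moments converge to those of the old counterexample, so these sums converge to the old fitted couplings. For large $L$, the violated inequality is therefore violated on at least one preimage. ∎

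The *diamond* is $K_4$ with one edge removed. The next fact is known (see [16]), and we include a short proof.

*Lemma 4.4:* A block $\Gamma$ that is neither complete nor a cycle has the diamond as an induced minor.

*Proof:* If $\Gamma$ has a triangle, let $Q$ be a maximal clique containing it. Otherwise let $Q$ be a shortest cycle. In either case some site lies outside $Q$. Since $\Gamma$ has no cut vertex, each component of $\Gamma-Q$ has at least two neighbors in $Q$. Let $P$ be a shortest path in $\Gamma-Q$, possibly a single site, with at least two neighbors in $Q$.

Some $c\in Q$ is not adjacent to $P$. If $P$ is a single site, this follows from the maximality of $Q$ or the absence of triangles. If $P$ has ends $u\ne v$, then $P-u$ and $P-v$ each have at most one neighbor in $Q$, so $P$ has only two.

Split $Q-c$ into two connected sets, each containing a neighbor of $P$. These sets are adjacent to each other and to $c$. Contract them, contract $P$, and delete all sites outside $P\cup Q$. The result is a diamond. ∎

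## V. Lower Bounds: Proof of Sufficiency

By Lemmas 4.2 and 4.3, sufficiency in both theorems follows from the four propositions below. Throughout, $p$ denotes the law of the observed sites.

*Proposition 5.1:* Every cycle is sign-preserving.

*Proof:* Fix an edge $e$. Let $r$ have coupling zero on $e$ and coupling $\lambda^{-1}(\mu_f)$ on every other edge $f$. Lemma 4.1 gives
$$\operatorname{sign}\theta_e^*=\operatorname{sign}\Big(\mu_e-\prod_{f\ne e}\mu_f\Big).\tag{1}$$
In a random-cluster configuration, the ends of $e$ are connected whenever the ends of every other edge of the cycle are. By (A), the right side of (1) is nonnegative. ∎

*Proposition 5.2:* For $q\ge3$, the triangle is reinforcing.

*Proof:* Colorings of $\{1,2,3\}$ have five types: all colors equal, exactly one of the three pairs equal, or all distinct. Write $p_{123},p_{12},p_{13},p_{23},p_0$ for the probability of a single coloring of each type, and put
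$$R_1(p)=\frac{p_{12}}{p_0},\qquad R_2(p)=\frac{p_{123}\,p_0}{p_{13}\,p_{23}}.$$
For the fit $r$, both ratios equal $w(\theta_{12}^*)$.

Remove the edge $\{1,2\}$ from $G$, and let $\phi$ be the random-cluster measure with $\{1,2,3\}$ wired. Let $I_j$ be the decreasing event that no open path joins $j$ to either of the other two sites. The random-cluster expansion, with $w=w(\theta_{12})$, gives
$$(p_{123},p_{12},p_{13},p_{23},p_0)\propto\big(w,\ w\phi(I_3),\ \phi(I_2),\ \phi(I_1),\ \phi(I_1\cap I_2)\big).$$
Thus $R_1(p)\ge w$ because $I_1\cap I_2\subset I_3$, and $R_2(p)\ge w$ by (A).

Since $r$ and $p$ have the same moments, the masses that $r-p$ gives to the five types have the form
$$(s,-s,-s,-s,2s).\tag{2}$$
Along this line, $R_1$ is strictly decreasing in $s$ and $R_2$ is strictly increasing. Whatever the sign of $s$, one of the two ratios is at least as large for $r$ as for $p$. Hence $w(\theta^*_{12})\ge w$. ∎

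*Proposition 5.3:* For $q=2$, the graph $K_4$ is reinforcing.

*Proof:* We use Bartlett's one-parameter description of the fit of a $2\times2\times2$ table [17]. The law $p$ and its fit $r$ are even and have the same pair moments. Their Fourier expansions therefore differ in one term:
$$r=p+s\chi,\qquad \chi=x_1x_2x_3x_4.\tag{3}$$
Put
$$R_\pm(p)=\frac{p(+,+,+,\pm)\,p(-,-,+,\pm)}{p(+,-,+,\pm)\,p(-,+,+,\pm)}.$$
Applying (B) with the edge $\{1,2\}$ removed gives $R_\pm(p)\ge e^{4\theta_{12}}$. For the fit, $R_\pm(r)=e^{4\theta_{12}^*}$. Along (3), $R_+$ is strictly increasing in $s$ and $R_-$ is strictly decreasing. As before, $\theta_{12}^*\ge\theta_{12}$. ∎

This proof also shows that $s$ has the sign of $R_-(p)-R_+(p)$. The next lemma determines that sign by a direct application of the method of [11]. Its zero-temperature form is the minimum-cut inequality known as monogamy of mutual information [18].

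*Lemma 5.4:* For any four spins of an Ising ferromagnet, the number $s$ in (3) is nonnegative.

*Proof:* Take four copies of the model, so that site $i$ carries a vector $y_i\in\{\pm1\}^4$. Define
$$W(y_1,\dots,y_4)=\sum_{(y_i)_{i\notin\{1,\dots,4\}}}\exp\Big\{\sum_{\{i,j\}\in E}\theta_{ij}\,y_i\cdot y_j\Big\}\ \propto\ \prod_{l=1}^4p(y_1^l,\dots,y_4^l).$$
Let $b_k\in\{\pm1\}^4$ have its only minus sign in position $k$. The four vectors $b_k$ are orthogonal. In the coordinates $z^k(y)=\frac12\,b_k\cdot y$, we therefore have $y\cdot y'=\sum_kz^k(y)z^k(y')$.

As $y$ ranges over $\{\pm1\}^4$, the vector $z(y)$ ranges over the eight vectors $\pm2e_k$ and the eight sign vectors with coordinate product $1$. Every monomial in $z$ has nonnegative sum over the first set. The second set is a multiplicative group on which the monomial is a character, so its sum there is also nonnegative.

Expanding the exponential now shows that $W$ is a power series in the variables $z^k(y_i)$, $i\le4$, with nonnegative coefficients. Since $z(b_k)=2e_k$,
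$$W(b_1,b_2,b_3,-b_4)\le W(b_1,b_2,b_3,b_4).$$
Up to a global flip, the left side involves each configuration with $\chi=1$ once, and the right side each configuration with $\chi=-1$ once. Their ratio is $R_+(p)/R_-(p)$, so $s\ge0$. ∎

*Proposition 5.5:* For $q=2$, the graph $K_5$ is sign-preserving.

*Proof:* We treat the edge $\{4,5\}$. Let $S=\{1,2,3\}$ and $\kappa=x_1x_2x_3$. For $k\in\{4,5\}$, the fit on $S\cup\{k\}$ is
$$r_k=p_{S\cup\{k\}}+s_k\kappa x_k,$$
where $s_k\ge0$ by Lemma 5.4. Both $r_k$ have marginal $p_S$ on $S$.

Every positive even law on three spins is an Ising field. Hence $r=r_4r_5/p_S$ is an Ising field on $K_5$ with zero coupling on $\{4,5\}$, and it matches the other nine moments.

Let $m_k=\mathbb E_p[x_k\mid x_S]$ and $\hat m_k=\mathbb E_{r_k}[x_k\mid x_S]$. Then $m_k=\hat m_k-2s_k\kappa/p_S$ and $\mathbb E_r[x_4x_5]=\mathbb E[\hat m_4\hat m_5]$. With $c_k=-\sum_{x_S}\kappa\,\hat m_k$, expanding $\mathbb E[m_4m_5]$ gives
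$$\mu_{45}-\mathbb E_r[x_4x_5]=\mathbb E\operatorname{cov}_p(x_4,x_5\mid x_S)+2s_4c_5+2s_5c_4+4s_4s_5\sum_{x_S}\frac1{p_S}.\tag{4}$$
The covariance is nonnegative by (B).

It remains to show that $c_k\ge0$. By Proposition 5.3, $\hat m_k=\tanh(a_1x_1+a_2x_2+a_3x_3)$ with all $a_i\ge0$. Put $A=a_1+a_2+a_3$ and $u_i=A-2a_i$. The addition formulas give
$$c_k=2\Big(\sum_i\tanh u_i-\tanh A\Big)=\frac{2\prod_i\sinh2a_i}{\cosh A\,\prod_i\cosh u_i}\ge0.\tag{5}$$
Thus (4) is nonnegative, and $\theta^*_{45}\ge0$ by Lemma 4.1. ∎

## VI. Counterexamples: Proof of Necessity

By Lemma 4.4, a graph that violates the condition of Theorem 3.2 has as an induced minor the diamond, or $K_4$ (when $q\ge3$), or $K_6$ (when $q=2$). A graph that violates only the condition of Theorem 3.1 has as an induced minor the four-cycle, or $K_5$ (when $q=2$). By Lemma 4.3, five counterexamples suffice.

Each has a single hidden site, labeled $0$, and couplings not mentioned are zero. The violations are strict, so they persist when the zero couplings are made slightly positive.

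*Proposition 6.1:* The diamond is not sign-preserving, and its fitted couplings are unbounded below.

*Proof:* Let the missing edge be $\{2,3\}$. Put positive couplings along the path $1,2,0,3,4$, and consider
$$r=\frac{p(x_1,x_2,x_4)\,p(x_1,x_3,x_4)}{p(x_1,x_4)}.$$
Each factor in the numerator is a Potts field on a path with ends $1$ and $4$. So $r$ is a Potts field on the diamond, and it matches all five moments. Only the denominator contributes to the edge $\{1,4\}$, which gives
$$\theta^*_{14}=-\lambda^{-1}(\mu_{14})<0.$$
This tends to $-\infty$ as the couplings on the path grow. ∎

*Proposition 6.2:* The four-cycle is not reinforcing.

*Proof:* Label the cycle $1,2,3,4$, and join $0$ to $1$ and $3$. Choose positive couplings so that summing out $0$ leaves the triangle $1,2,3$ with three equal couplings. Let $\rho\in(0,1)$ be its common correlation. Take $\theta_{41}=0$ and $\lambda(\theta_{34})=\rho$. Then
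$$(\mu_{12},\mu_{23},\mu_{34},\mu_{41})=(\rho,\rho,\rho,\rho^2).$$
By (1), all four fitted couplings are positive. Summing out sites $1$ and $2$ in the fit therefore adds a positive coupling to $\{3,4\}$. Hence $\lambda(\theta^*_{34})<\mu_{34}=\lambda(\theta_{34})$. ∎

*Proposition 6.3:* For $q\ge3$, the graph $K_4$ is not sign-preserving.

*Proof:* Join $4$ to $1,2$ by edges with $w=a>1$, and join $0$ to $1,2,3$ by edges with $w=b$. For the marginal on $\{1,2,3\}$, the ratios of Proposition 5.2 satisfy
$$\frac{R_2}{R_1}=\frac{(b^3+q-1)(3b+q-3)^2}{(b^2+b+q-2)^3}.$$
Choose $b$ so large that this is less than one. The fit $r'$ on this triangle then has $s>0$ in (2).

The law $r=r'(x_1,x_2,x_3)\,p(x_4\mid x_1,x_2)$ is a Potts field, because the normalizer of the second factor depends only on whether $x_1=x_2$. It has zero coupling on $\{3,4\}$ and matches the other five moments. By (2),
$$r(x_3=x_4)-p(x_3=x_4)=s\left[\frac{a^2-1}{a^2-1+q}-\frac{2(a-1)}{2(a-1)+q}\right].$$
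This is positive because $a^2-1>2(a-1)$. Lemma 4.1 gives $\theta_{34}^*<0$. ∎

*Proposition 6.4:* For $q=2$, the graph $K_5$ is not reinforcing.

*Proof:* Join $5$ to $1,2,3$ and join $0$ to $1,2,3,4$, all with coupling $1$. Put $M=x_1+x_2+x_3$, and use the notation of Proposition 5.5.

The marginal on $\{1,2,3,5\}$ is an Ising field, so $s_5=0$ and $\hat m_5=\tanh M$. By (5), $c_5>0$. The marginal on $\{1,2,3,4\}$ is proportional to $\cosh M\cosh(M+x_4)$. It has $R_+/R_-=\cosh4/\cosh^42<1$, so $s_4>0$. By (4) and Lemma 4.1, the coupling $g=\theta^*_{45}$ is positive.

By symmetry, $d=\theta^*_{i4}$ and $a=\theta^*_{i5}$ do not depend on $i\in S$. Apply (4) to the pair $\{i,4\}$. The covariance term is now strictly positive, since these two sites are joined through $0$. Thus $d>0$.

Under the fit,
$$\mathbb E[x_5\mid x_S]=\tanh\Big(aM+\tfrac12\log\frac{\cosh(dM+g)}{\cosh(dM-g)}\Big),$$
and the logarithm has the sign of $M\ne0$. The fit and $p$ agree on the law of $x_S$ and on $\mathbb E[Mx_5]$. Therefore
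$$\mathbb E[M\tanh M]=\mathbb E[Mx_5]>\mathbb E[M\tanh(aM)].$$
This forces $a<1=\theta_{i5}$. ∎

*Proposition 6.5:* For $q=2$, the graph $K_6$ is not sign-preserving.

*Proof:* Let $S=\{1,2,3,4\}$, $\chi=x_1x_2x_3x_4$ and $h=x_1+x_2+x_3+4x_4$. Start from the six-site ferromagnet
$$\nu(x)\propto\exp\{x_2x_3+(x_5+x_6)h\},$$
and join $0$ to every site of $S$ with coupling $\epsilon$. Summing out $0$ gives
$$p\propto\nu\,\exp\Big\{\alpha\sum_{i<j\le4}x_ix_j-\beta\chi\Big\},\tag{6}$$
where $\alpha=\frac18\log\cosh4\epsilon$ and $\beta=\frac18\log(\cosh^42\epsilon/\cosh4\epsilon)$. Both are positive and tend to zero with $\epsilon$.

Regard $\theta^*_{56}$ as a smooth function of independent variables $\alpha,\beta$ in (6). It vanishes when $\beta=0$, so it suffices to show that its $\beta$-derivative at $(0,0)$ is negative.

Let $\mathcal V\subset L^2(\nu)$ be spanned by $1$ and the fourteen products $x_ix_j$ other than $x_5x_6$. Let $\Pi$ be the projection onto $\mathcal V^\perp$. By (R), the derivative equals
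$$-\frac{\mathbb E_\nu[\chi\,\Pi(x_5x_6)]}{\mathbb E_\nu[(\Pi(x_5x_6))^2]}.\tag{7}$$

Given $x_S$, the spins $x_5$ and $x_6$ are independent with mean $m=\tanh h$. Since $m$ is odd, it is a linear function of $x_S$ plus $\chi\sum_{i\in S}c_ix_i$ for some coefficients $c_i$. We need the signs of two of them:
$$c_4=\frac18\int_{[-1,1]^3}\tanh'''(4+u_1+u_2+u_3)\,du>0,$$
$$c_1=\frac18\sum_{x_1=\pm1}\int_{[-1,1]^2}\tanh''(4+x_1+u_2+u_3)\,du<0.$$
Indeed, all arguments lie in $[1,7]$. On this interval $\tanh''<0$ and $\tanh'''=2(1-\tanh^2)(3\tanh^2-1)>0$.

Put $\tau=\tanh1$ and
$$\rho=\chi\sum_{i\in S}c_ix_i-\tau(c_1x_4+c_4x_1).$$
Then $\ell=m-\rho$ is linear in $x_S$. Under the law $\nu_0\propto e^{x_2x_3}$ on $S$, the function $\rho$ is orthogonal to every $x_i$. The Fourier coefficient of $\chi$ in the even function $\rho^2$ is
$$\gamma=-4\tau c_1c_4>0,$$
so $\rho^2-\gamma\chi\in\mathcal V$.

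Now let $N=(x_5-\ell)(x_6-\ell)-\rho^2$. We have $\mathbb E_\nu[N\mid x_S]=0$, so $N$ is orthogonal to all functions of $x_S$, including $\chi$. The marginal of $\nu$ on $S$ is proportional to $\nu_0\cosh^2h$, and $1-m^2=\cosh^{-2}h$. For $i\in S$ and $k\in\{5,6\}$, it follows that
$$\mathbb E_\nu[Nx_kx_i]=\mathbb E_\nu[(1-m^2)\rho x_i]\propto\mathbb E_{\nu_0}[\rho x_i]=0.$$
Hence $N\in\mathcal V^\perp$.

Finally, $x_5x_6=N+\rho^2+\ell x_5+\ell x_6-\ell^2$, so $\Pi(x_5x_6)=N+\gamma\,\Pi\chi$. The numerator in (7) is therefore $\gamma\,\mathbb E_\nu[(\Pi\chi)^2]$, which is positive because $\chi\notin\mathcal V$. ∎

This completes the proofs of Theorems 3.1 and 3.2.

## VII. Example

A coupling can also weaken in the homogeneous Ising model used for images in [1]. Take the $3\times3$ grid with coupling $\theta$ on every edge, and hide the top row. Label the middle row $1,2,3$ and the bottom row $4,5,6$, from left to right. We show that
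$$\theta^*_{25}=\theta-6\theta^9+O(\theta^{10})\qquad(\theta\to0).$$

Put $\tau=\tanh\theta$. Summing out the top row gives the factor $1+\tau^3(x_1x_2+x_2x_3)+\tau^4x_1x_3$. This raises the couplings on $\{1,2\}$ and $\{2,3\}$ to some $\theta'=\theta+O(\theta^3)$. It also creates an edge $\{1,3\}$ with coupling $\epsilon=\theta^4+O(\theta^6)$. Write $\tau'=\tanh\theta'$.

The fit on $G_U$ is the product of the fits on its two squares, divided by $p(x_2,x_5)$. If $\theta^L$ denotes the fitted couplings of the left square, symmetry gives
$$\theta_{25}^*=2\theta^L_{25}-\tanh^{-1}\mu_{25}.\tag{8}$$

Treat $\epsilon$, $\theta'$, $\theta_{25}$, $u=\theta_{14}=\theta_{36}$ and $v=\theta_{45}=\theta_{56}$ as independent variables. The analytic function $g=\theta_{25}^*-\theta_{25}$ vanishes when $\epsilon=0$. By (8), it also vanishes when $u=0$ or $v=0$, since each square then carries a Markov chain and $\{2,5\}$ acts as a bridge. So $g$ is divisible by $uv\epsilon$. At our parameter values this gives
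$$g=\epsilon\,\partial_\epsilon g|_{\epsilon=0}+O(\theta^2\epsilon^2).$$

At $\epsilon=0$, the spins $x_1$ and $x_3$ are independent given $(x_2,x_5)$. Each has conditional mean $\alpha x_2+\beta x_5$, with $\alpha=\tau'+O(\tau^5)$ and $\beta=\tau^2+O(\tau^4)$. Applying (R) to the two terms of (8) gives $\partial_\epsilon g=2\beta c-2\alpha\beta$. Here $c$ is the coefficient of $t_{25}$ in the projection of $x_1x_5$ onto the constants and the four edge statistics of the left square.

These four statistics have variances $1-\tau^2+O(\tau^4)$ and pairwise covariances $\tau^2+O(\tau^4)$. Each has covariance $\tau+O(\tau^3)$ with $x_1x_5$, so all four coefficients are $\tau+O(\tau^3)$. More precisely, $\operatorname{cov}(x_1x_5,t_{25})=\tau'-\tau^3+O(\tau^5)$. The normal equation for $t_{25}$ is therefore
$$(1-\tau^2)c+3\tau^3=\tau'-\tau^3+O(\tau^5).$$
Hence $c=\tau'-3\tau^3+O(\tau^5)$ and $\partial_\epsilon g=-6\tau^5+O(\tau^7)$, which proves the claim.

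## VIII. Discussion

We have classified the graphs on which moment matching always strengthens the couplings of a ferromagnet, and those on which it always preserves their signs.

The failure of [1, Thm. 5.2] does not affect the entropy bounds of that paper. Positive correlation gives $\mu_U\succeq\nabla\Phi_{G_U}(\theta_U)$ for the vector $\mu_U$ of edge moments. The entropy of the fit is therefore
$$\min_\eta\{\Phi_{G_U}(\eta)-\langle\eta,\mu_U\rangle\}\le\Phi_{G_U}(\theta_U)-\langle\theta_U,\mu_U\rangle\le\Phi_{G_U}(\theta_U)-\langle\theta_U,\nabla\Phi_{G_U}(\theta_U)\rangle.$$
The last expression is the entropy of $p_{G_U}(\cdot;\theta_U)$, so no ordering of couplings is needed.

The five-spin result does not follow from log-supermodularity. In Proposition 6.4, replace the hidden site by the log-supermodular factor $1+\mathbf 1[x_1=x_2=x_3=x_4]$. Then $s_4<0=s_5$, and (4) gives $\theta_{45}^*<0$.

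The six-spin counterexample is perturbative, and its graph is not planar. We do not know whether fitted couplings on complete graphs can be arbitrarily negative, or whether a planar Ising ferromagnet can produce a negative one there.
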